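# Adjustable Altitude Does Not Give a Constant Approximation for Deterministic Strategyproof Multi-UAV Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator deploys $k$ unmanned aerial vehicles (UAVs) for $n$ selfish users in the plane. A user's cost is a public weight times the $\alpha$-th power of his distance to the nearest UAV, for a fixed $\alpha\ge1$. For one UAV, deterministic strategyproof mechanisms approximate the optimal total cost within a constant. We prove that this fails for every $k\ge2$, even if the mechanism chooses each UAV's altitude freely and treats users by identity. For $k\ge3$, no finite ratio holds for all weights, already with $k+2$ users. This number is sharp, since we give a mechanism with a weight-independent ratio for $k+1$ users. For $k=2$, suitable weights force the ratio $\Omega(n/\log n)$. For equal weights and every $k\ge2$, the best ratio tends to infinity with $n$.

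## 1 Introduction

A UAV that provides wireless service should hover near its users, but it may have to learn their locations from their own reports. Xu, Duan and Li [1] modeled this as a mechanism design problem whose objective is the users' total transmit power. For one UAV they gave a weighted median mechanism whose approximation ratio depends only on the path-loss exponent. For $k$ UAVs serving such users they proposed a percentile mechanism without an approximation guarantee. This leaves open whether a fleet can be deployed truthfully and near-optimally.

Lower bounds for ordinary facilities do not settle the question, because a UAV can climb. Suppose two users are at $0$ and $2$ on a line, and the UAV hovers over the midpoint of their reports at an altitude of half their reported distance [5], [6]. The second user is at distance $\sqrt2$ from it. By reporting $4$ he brings it directly overhead, but at distance $2$. Altitude thus acts as a price, and one may hope that such prices can also allocate several UAVs. We show that, for deterministic mechanisms in the plane, they cannot do so within a constant factor.

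Our contributions are the following.

- *Mechanism design for $k+1$ users:* In Section 3 we use altitude to obtain the ratio $(k+1)\max\{1,2^{\alpha/2-1}\}$ for all weights. So the classical hard instances, which have $k+1$ users, no longer give an impossibility.
- *Structure of strategyproof mechanisms:* In Section 4 we add two users of vanishing weight. In the limit, a UAV shared by two nearby groups must hover over one of them or exactly over their midpoint.
- *Impossibility for three or more UAVs:* In Section 5 we show that no finite ratio holds for all weights of $k+2$ users.
- *Lower bound for two UAVs:* In Section 6 we construct weights that force the ratio $\Omega(n/\log n)$.

Section 2 describes the model. Section 7 treats equal weights and bounded service areas. The longer proofs are in the appendices.

### 1.1 Related work

Procaccia and Tennenholtz [2] introduced approximate mechanism design for facility location. For two facilities on a line, Lu et al. [3] proved a deterministic lower bound of $\Omega(n)$. Fotakis and Tzamos [4] showed that anonymous deterministic mechanisms have unbounded ratio for $k\ge3$ on a line, even with $k+1$ users. In these results the facilities lie in the users' own space. Randomized mechanisms can do better [3], [8], [9] and are outside our scope.

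Fullerton, Hu and Plaxton [7] obtained a constant ratio for two facilities and users on a line, by placing the facilities in the plane and relaxing strategyproofness. Gomes et al. [5] and Nguyen, Perotin and Simon [6] showed that an extra output dimension beats classical lower bounds under exact strategyproofness, for one facility and the maximum cost. We study the same freedom for several facilities and the total cost.

Lemma 1(a) is from [3], and Lemma 1(b) is the standard envelope argument. Lemma 2 is in the spirit of the decomposition of smooth strategyproof lottery rules in [10]. Our use of distant users to occupy UAVs follows the well-separated instances of [4].

## 2 System Model and Problem Formulation

User $i\in\{1,\dots,n\}$ has a private location $x_i\in\mathbb R^2$ and a public weight $w_i>0$. We identify a UAV with ground point $v\in\mathbb R^2$ and altitude $z\ge0$ with its squared-distance function
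$$q(\xi)=|\xi-v|^2+z^2 .$$
The difference of two such functions is affine.

A mechanism maps the reports deterministically to $k$ UAVs, which may coincide. It may depend arbitrarily on the weights and the users' identities, and it need not be continuous. A UAV *serves* a user if no UAV is nearer to him. If $q$ serves user $i$, his cost is $w_i\,q(x_i)^{\alpha/2}$. The social cost is the sum of these costs, and $OPT$ is its minimum over all placements.

**Definition 1.** A mechanism is *strategyproof* if no user can lower his cost by changing his report, whatever the others report. It has *approximation ratio* $\gamma\ge 1$ if its social cost is at most $\gamma\,OPT$ on every profile.

Under ratio $\gamma$, users of total weight $w$ at one location have a UAV within distance
$$(\gamma\,OPT/w)^{1/\alpha}.\tag{1}$$

The next two lemmas hold for every strategyproof mechanism.

**Lemma 1.** *(a) Users at one location cannot gain by any joint misreport. Hence such a group can be treated as one user.*

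*(b) Fix the other reports, and let $c(x)$ be the squared distance from a truthful user at $x$ to his nearest UAV. Then $\sqrt c$ is $1$-Lipschitz. If $q$ serves him at $x$, then $c\le q$ everywhere. Along any smooth curve through $x$, the derivative of $c$ at $x$ equals that of $q$ whenever it exists.*

*Proof.* For (a), restore the true reports one at a time. No step increases the distance from the common location to the nearest UAV.

For (b), $c(x')\le q(x')$ because a user at $x'$ may report $x$. So $\sqrt c$ is an infimum of $1$-Lipschitz functions, and $q-c$ attains its minimum at $x$. ∎

**Lemma 2.** *Take coordinates on a line and fix all reports except two. Let user $i$ range over $s\in[s_0,s_1]$ and let user $j$ be at $t'$ or $t$, where $s_1<t'<t$. Suppose that in each of these profiles one UAV, $q_{s,t'}$ or $q_{s,t}$, serves both users. Then, on the line,*
$$q_{s,t}(\xi)-q_{s,t'}(\xi)=\sigma(s)(\tau(s)-\xi),\qquad \sigma(s)\ge0,\quad \tau(s)\in[t',t].$$
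*With $d(s)=\sigma(s)(\tau(s)-s)$ and $\kappa=(t-s_1)/(t'-s_1)$,*
$$d(s_0)\le\frac{t'-s_0}{t'-s_1}\,d(s_1),\qquad \frac{\sigma(s_1)}{\kappa}\le\sigma(s_0)\le\kappa\,\sigma(s_1).$$

*Proof.* By strategyproofness for $j$, the affine difference is nonnegative at $t'$ and nonpositive at $t$. This gives its form.

By Lemma 1(b) for $i$, the function $d$ is Lipschitz and $d'=-\sigma$ almost everywhere. Hence $d(s)/(t'-s)$ is nondecreasing and $d(s)/(t-s)$ is nonincreasing. All the bounds follow, since $d(s)/(t-s)\le\sigma(s)\le d(s)/(t'-s)$. ∎

## 3 Multi-UAV Placement Game for $k+1$ Users

Let $n=k+1$ and $u_i=w_i^{2/\alpha}$. The mechanism below serves one pair by a weighted form of the lift in [5], [6]. It uses the other altitudes as Vickrey prices [11].

**Mechanism 1.** Choose a pair $\{i,j\}$ attaining
$$F=\min_{i\ne j}\frac{u_iu_j}{u_i+u_j}|x_i-x_j|^2 .$$
Deploy the UAV $q(\xi)=\big(u_i|\xi-x_i|^2+u_j|\xi-x_j|^2\big)/(u_i+u_j)$. Above every other user $l$, deploy a UAV at altitude $\sqrt{F/u_l}$.

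**Theorem 1.** *For $n=k+1$ and any weights, Mechanism 1 is strategyproof with approximation ratio $(k+1)\max\{1,2^{\alpha/2-1}\}$.*

*Proof.* A truthful user $i$ has squared distance at most $F/u_i$. For all $j\ne i$,
$$F/u_i\le\tfrac{u_j}{u_i+u_j}|x_i-x_j|^2 .$$
Suppose $i$ misreports. This inequality shows that the pair's UAV and the other users' own UAVs all have $q(x_i)\ge F/u_i$. If $i$ gets his own UAV, the new minimum is attained by a pair without $i$, so it is at least $F$. Thus he cannot gain.

The social cost is at most $(k+1)F^{\alpha/2}$. In any placement two users $i,j$ share a UAV $q$, and $u_iq(x_i)+u_jq(x_j)\ge F$. Hence $OPT\ge\min\{1,2^{1-\alpha/2}\}F^{\alpha/2}$. ∎

## 4 Multi-UAV Placement Game with Two Light Users

### 4.1 The limit mechanism

Fix $k\ge2$ and $\gamma$. There are three kinds of users:

- two *heavy groups* $P$ and $A$, each of weight at most $1$;
- $k-2$ *anchors*;
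- two *light users* $Z_1,Z_2$, each of weight $N^{-\alpha}$.

Only the light weights depend on $N$. This section and the appendices assume:

**(H)** For every large integer $N$, there is a strategyproof mechanism with ratio $\gamma$ for these weights.

Limits in $N$ are taken along one fixed nonprincipal ultrafilter, so every bounded sequence converges. The anchors lie on the horizontal axis, at abscissas at most $-N^2$ and at least $N^2$ apart. Group $P$ reports $p=(p_x,p_y)$, group $A$ reports $a=(a_x,a_y)$, and $r=|a-p|$. Put
$$h=N^{1/3},\qquad o=(0,h),\qquad e_1=(N,h),\qquad e_2=(-N,h),$$
and let $e=(M_N,h)$ for an arbitrary sequence $M_N\ge N$.

A *configuration* specifies the positions of $(Z_1,Z_2)$. It is one of
$$(o,o),\quad (e,o),\quad (o,e_2),\quad (e,e_2),\quad (e,e).$$
We call $(e,o)$ and $(o,e_2)$ *pure*. In a pure configuration, the light user not at $o$ is the *far user*.

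For fixed $p,a$, every configuration has $OPT=O(1)$. By (1), each anchor and each heavy group has a UAV within distance $O(1)$. Set aside one such UAV per anchor and call the remaining two *free*. For large $N$ they serve all users other than the anchors. A free UAV whose ground point and altitude converge gives a *limit UAV*. For each configuration, the limit UAVs form a strategyproof mechanism for $P$ and $A$ with one or two UAVs.

**Lemma 3.** *There is a constant $C$ such that the following holds for large $N$, for $|p|,|a|\le N$ with $r\ge N^{-1/4}$, and for arbitrary reports of the light users. Let $b\in\{p,a\}$ and let $u$ be a unit vector with $u\cdot b=\max\{u\cdot p,u\cdot a\}$. Then every UAV satisfies*
$$u\cdot(v-b)\le\frac{q(b)+2C}{2\sqrt N}.\tag{2}$$
*For fixed $p\ne a$, every limit UAV has its ground point on the segment $[p,a]$. Its **offset** $m=|v-p|$ satisfies*
$$q(p)\ge rm,\qquad q(a)\ge r(r-m).\tag{3}$$

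*Proof.* Let $\xi$ be at distance $d\le\sqrt N$ from $\{p,a\}$. If both light users are at $\xi$, then $OPT\le2(d/N)^\alpha$. By (1), the heavy groups and anchors have UAVs within $Cd/N$, and these $k$ UAVs are distinct. So the light users are at distance at least $(1-C/N)d$ from every UAV. By Lemma 1(a), whatever they report, every UAV has
$$q(\xi)\ge(1-C/N)^2d^2 .$$
Taking $\xi=b+\sqrt N\,u$ gives (2), which puts limit ground points on $[p,a]$. Taking $\xi=(p+a)/2$ gives $z^2\ge m(r-m)$ in the limit, and hence (3). ∎

By Lemmas 1(b) and 3, the limit squared distance of $A$ is constant on circles around $p$. Write it as $\psi_p(r)$, and write that of $P$ as $\chi_a(r)$. Let $m_A,m_P$ be the offsets of limit UAVs serving $A,P$. Wherever the derivatives exist,
$$\psi_p'(r)=2(r-m_A),\qquad \chi_a'(r)=2m_P .\tag{4}$$
Lemma 1(b) also makes $-2m_A$ a supergradient of $\psi_p(r)-r^2$, and similarly for $P$. This gives the following monotonicity, regardless of the direction of $a-p$.

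**(M)** For fixed $p$, the offset $m_A$ cannot decrease when $r$ strictly increases. For fixed $a$, the same holds for $r-m_P$.

We measure the light users' preferences as follows. Let $x$ be $o$, $e$ or $e_2$, with limiting direction $\theta$. The *reach* of a UAV toward $x$ is
$$\lim\frac{|x|^2-q(x)}{2|x|}=\lim\Big(\frac{x}{|x|}\cdot v-\frac{q(0)}{2|x|}\Big).\tag{5}$$
If the ground point converges to $v$, the reach is at most $\theta\cdot v$, with equality for a limit UAV. By strategyproofness, the UAV serving a light user has at least the reach of any UAV he can obtain by misreporting.

In $(o,o)$ we have $OPT\to0$, so there are limit UAVs at $p$ and at $a$. Since a far user may report $o$, we obtain:

**(V)** In a pure configuration, some free UAV has reach at least $\max\{\theta\cdot p,\theta\cdot a\}$ toward the far user.

### 4.2 Analysis of the shared UAV

Let $r_0=\gamma^{-1/\alpha}/2$.

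**Lemma 4.** *There is one number $\lambda\in[0,1]$ with the following property. For each configuration other than $(o,o)$, there is a constant $\pi_0\ge0$ such that, for all $p,a$ and $r<r_0$,*
$$\chi_a(r)=\pi_0+\lambda r^2,\qquad \psi_p(r)=\pi_0+(1-\lambda)r^2 .\tag{6}$$
*For pure configurations and for $(e,e)$, we have $\pi_0=0$.*

Appendix A proves Lemma 4. Nearby heavy groups thus share a UAV that hovers a fraction $\lambda$ of the way from $P$ to $A$. We call $\lambda$ the *pull* of $A$.

**Theorem 2.** *Under (H), the pull satisfies $\lambda\in\{0,\tfrac12,1\}$.*

Appendices B–D prove Theorem 2. The idea is as follows. A far user raises the altitudes of the heavy groups' own UAVs, so the groups share one UAV below some threshold distance. Two far users on opposite sides raise the squared altitudes additively. Yet together they cannot raise the threshold. Either one could restore both UAVs by reporting $o$, and one released UAV cannot compensate both of them. The extra price must therefore be added to the shared UAV. There it is the same for both groups, which is consistent with $0<\lambda<1$ only if $\lambda=1/2$.

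## 5 Placement Game for Three or More UAVs

**Theorem 3.** *For every $k\ge3$, $\alpha\ge1$ and $\gamma\ge1$, there are weights for $k+2$ users under which no deterministic strategyproof mechanism has approximation ratio $\gamma$.*

*Proof.* Let $P$ and $A$ be single users of weights $1$ and $\varepsilon$, and give each anchor weight $K$. Choose constants $\varepsilon$, $B>2$ and $K$, in this order, such that
$$\gamma\varepsilon<2^{-\alpha/2},\qquad \varepsilon(B-2)^\alpha>\gamma,\qquad (\gamma\varepsilon/K)^{1/\alpha}B\le\tfrac1{10}.$$
Suppose (H) holds. We will position the anchors so that $0<\lambda<1/2$, contradicting Theorem 2.

In a pure configuration $OPT\le\varepsilon r^\alpha+o(1)$. By (6), $\lambda^{\alpha/2}\le\gamma\varepsilon$, so $\lambda<1/2$ wherever the anchors are.

To make $\lambda$ positive, fix a large $N$ and let $L=N^2$. Put the anchors at $(-jN^4,0)$ for $0\le j\le k-3$, and both light users at $(N^4,h)$. Put $P$ at $(s,0)$ and $A$ at $(t,0)$, where $L\le s\le t\le BL$.

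Then $OPT\le\varepsilon(BL)^\alpha$. By (1), each anchor has a UAV within $L/10$ and the light users have one within $O(N^3)$. One UAV remains. Let $c(s,t)$ be the squared distance of $P$, and note that $c(t,t)=0$. If $c(s,t)\le(L/3)^2$, the remaining UAV serves $P$. It also serves $A$, because $t-s+L/3<t-L/10$.

Let $\delta=r_0/4$, $\eta=(10B)^{-2}$ and $t_j=L+j\delta$. Let $J$ be the last index with $t_J\le BL$. We claim that
$$c(t_{j-1},t_{j+1})>\eta\delta^2\quad\text{for some }1\le j<J.\tag{7}$$

Suppose not. We show by induction on $j\le J$ that
$$c(s,t_j)\le4\delta^2+j\eta\delta BL\qquad(L\le s\le t_j).\tag{8}$$
For large $N$, the right side is at most $(L/5)^2$. If $t_j-s\le2\delta$, then (8) follows from Lemma 1(b). In particular it holds for $j\le1$.

For the step to $j+1$, let $s\le t_{j-1}$. As long as $c(\cdot,t_{j+1})\le(L/3)^2$ on $[s,t_{j-1}]$, Lemma 2 applies and gives
$$c(s,t_{j+1})-c(s,t_j)\le\frac{t_j-s}{\delta}\,\eta\delta^2\le\eta\delta BL .$$
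This keeps $c(s,t_{j+1})$ at most $(L/5)^2$. By continuity in $s$, the condition therefore persists down to $s=L$, which proves (8).

At $(s,t)=(L,t_J)$, the UAV serving $A$ is now within $L/5$ of $P$. So $A$ has cost at least $\varepsilon((B-2)L)^\alpha>\gamma L^\alpha$. But serving $P$ from the first anchor's location shows that $OPT\le L^\alpha$. This contradiction proves (7).

For each $N$, translate the coordinates so that the point $(t_{j+1},0)$ from (7) becomes the origin. The anchors are then placed as Section 4 requires, and the light users form a configuration $(e,e)$. By (6) and (7), $\lambda(2\delta)^2\ge\eta\delta^2$. Hence $\lambda>0$. ∎

## 6 Placement Game for Two UAVs

With two UAVs there are no anchors. Instead, we transfer heavy users one at a time from $P$ to $A$. Theorem 2 forces the pull to jump at some step, and we show that a user of small weight cannot cause a jump.

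**Theorem 4.** *Let $k=2$ and $\alpha\ge1$. For all large $n$, there are weights for $n$ users under which every deterministic strategyproof mechanism has approximation ratio $\Omega(n/\log n)$. The implied constant depends only on $\alpha$.*

*Proof.* Fix $\gamma\ge1$ and let $\beta=400^{-\alpha}/\gamma$. Define
$$W_0=\beta,\qquad W_{j+1}=W_j+\tfrac\beta2\min\{W_j,1-W_j\},$$
and stop at the first $J$ with $W_J\ge1-\beta$. Then $J=O(\gamma\log2\gamma)$. Take heavy users $0,\dots,J+1$ with weights
$$W_0,\quad W_1-W_0,\quad\dots,\quad W_J-W_{J-1},\quad 1-W_J .$$
Add the two light users and suppose (H) holds.

Each nonempty proper set $S$ of heavy users has a pull $\lambda(S)\in\{0,\frac12,1\}$ against its complement. The complement has pull $1-\lambda(S)$. By (6),
$$(1-w(S))\,\lambda(S)^{\alpha/2}\le\gamma\,w(S),$$
so $\lambda(S)=0$ whenever $w(S)\le\beta$.

Thus $\lambda(\{0,\dots,j\})$ equals $0$ at $j=0$ and $1$ at $j=J$. At a step where it changes, the heavy users split into groups $A,P$ and one user $U$ with
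$$|\lambda(A\cup\{U\})-\lambda(A)|\ge\tfrac12,\qquad w_U\le\beta\min\{w(A),w(P)\},\qquad\lambda(\{U\})=0 .$$

Put both light users at $e_1$. The limit UAVs form a strategyproof mechanism for the heavy users. If the heavy profile has diameter below $r_0$, then (1) puts one UAV within $N/2$ of $e_1$. A single limit UAV $q$ then serves all heavy users.

Let $r=r_0/4$. Put $P$ at the origin and $U$ at $(2r,0)$. Let $c(a)$ be the limit squared distance of $A$ at $a$. We estimate $c(r,0)-c(-r,0)$ in two ways.

*Along the axis.* Let one group $Y\in\{P,A\}$ be at abscissa $s$, the other at $x>s$, and $U$ at $t>x$, with $t-s<r_0$. If $Y$ moves to $x$, the UAV sits at $x$ on the ground whatever $t$ is, since $\lambda(\{U\})=0$. Lemma 2, with $\sigma(s_1)=0$ at $s_1=x$, then shows that the restriction of $q$ to the axis does not depend on $t>x$.

Let $t\downarrow x$. By continuity of $U$'s own cost and (6), $q(x)=\lambda(Y)(x-s)^2$. This is the middle group's squared distance as a function of $x$. So Lemma 1(b) gives $q'(x)=2\lambda(Y)(x-s)$, and hence $q(s)=(1-\lambda(Y))(x-s)^2$. Taking $Y=P$ and then $Y=A$ yields
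$$c(r,0)=(1-\lambda(A\cup\{U\}))\,r^2,\qquad c(-r,0)=(1-\lambda(A))\,r^2 .$$
These values differ by at least $r^2/2$.

*Along the circle.* Since $c(0)=0$, we have $c(a)\le r^2$ for $|a|=r$. Let $u$ be a unit tangent to this circle at $a$, and put $d=20r$ and $\xi=a+du$.

If $U$ and both light users were at $\xi$, then (1) would put the two UAVs within $d/400+o(1)$ of $P$ and of $A$. By Lemma 1(a), the actual limit UAV satisfies $q(\xi)\ge(1-\frac1{400})^2d^2$. Therefore
$$u\cdot(v-a)\le\frac{c(a)}{2d}+\frac d{400}\le\frac{3r}{40}.$$
This holds for both tangents, so the derivative of $c$ along the circle has absolute value at most $3r/20$. Hence
$$|c(r,0)-c(-r,0)|\le\tfrac{3\pi}{20}r^2<\tfrac12r^2,$$
a contradiction.

So for some $N$, these $J+4=O(\gamma\log2\gamma)$ users admit no strategyproof mechanism with ratio $\gamma$. By Lemma 1(a), this remains true when one user is split into several of the same total weight. The theorem follows. ∎

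## 7 Extensions to Equal Weights and Bounded Areas

**Theorem 5.** *For every $k\ge2$, $\alpha\ge1$ and $\gamma\ge1$, and all sufficiently large $n$, no deterministic strategyproof mechanism for $n$ users of equal weight has approximation ratio $\gamma$.*

*Proof.* By Theorem 3 or 4, choose weights $w_i$ that rule out the ratio $2\gamma$. For large $n$, split the users into groups of sizes $n_i$ such that the numbers $n_i/w_i$ are within a factor $2$ of each other. By Lemma 1(a), a strategyproof mechanism with ratio $\gamma$ for the $n$ users would give one with ratio $2\gamma$ for the weights $w_i$. ∎

The model of [1] has a bounded service area and a prescribed altitude $z_0$. Suppose the users lie in a square of side $D$, and both the mechanism and the optimum must fly at altitude at least $z_0$. Any weights that rule out the ratio $\gamma$ above still do so once $z_0/D$ is small enough. Otherwise, rescale a sequence of mechanisms so that the squares exhaust the plane and $z_0\to0$. Their ultrafilter limit, with escaping UAVs discarded, would be strategyproof with ratio $\gamma$ in the plane.

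The lower bounds also hold for users in $\mathbb R^d$ with $d\ge2$ and facilities in any Euclidean space containing it. Restrict the users to a plane and regard a facility's distance from that plane as its altitude.

## 8 Conclusions

For users in the plane and the total cost, no deterministic strategyproof mechanism for two or more UAVs has a constant approximation ratio, even with free choice of altitudes. For $k\ge3$, a finite ratio valid for all weights exists with $k+1$ users and not with $k+2$.

Several questions remain. Theorem 5 gives no growth rate for equal weights, and we prove no upper bound matching Theorem 4. The proofs use both ground dimensions, so they do not cover users on a line. They also do not cover randomized mechanisms.

## Appendix A: Proof of Lemma 4

First take a pure configuration and $0<r<r_0$. UAVs at the anchors, the far user and $p$ give $OPT\le r^\alpha+o(1)$. By (1), one free UAV is within $N/2$ of the far user. The other free UAV is therefore the only limit UAV, and it serves $P$, $A$ and the user at $o$. Let $m(p,a)$ be its offset.

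We show that $m$ depends only on $r$. Take two pairs at distance $r$. For small $\varepsilon>0$, join them by a chain $(p_0,a_0),\dots,(p_\ell,a_\ell)$ with
$$|a_j-p_j|=r,\qquad |a_j-p_{j+1}|=r+\varepsilon .$$
In the plane this is possible with $\ell$ independent of $\varepsilon$. By (M),
$$m(p_{j+1},a_{j+1})\le m(p_{j+1},a_j)\le m(p_j,a_j)+\varepsilon .$$
Letting $\varepsilon\to0$ and exchanging the two pairs gives $m=m(r)$.

When $p=a$ we have $OPT\to0$, so $\psi_p(0)=\chi_a(0)=0$. By (4),
$$\psi_p(r)-\chi_a(r)=r^2-4\int_0^rm .$$
Since the UAV is shared, this difference also equals $r^2-2r\,m(r)$. Thus $r\,m(r)=2\int_0^rm$, whose solutions are $m(r)=\lambda r$. This proves (6) with $\pi_0=0$, for a $\lambda$ that may so far depend on the pure configuration.

Now let the user at $o$ change his report, producing $(e,e_2)$ or $(e,e)$. His direction is $(0,1)$. By (5), no new limit UAV has a larger ordinate than the old one. So all new offsets are at least $\lambda r$ if $a_y<p_y$, and at most $\lambda r$ if $a_y>p_y$.

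The functions $\psi_p$ and $\chi_a$ do not depend on direction. Hence (4) gives
$$\psi_p(r)=\psi_p(0)+(1-\lambda)r^2,\qquad \chi_a(r)=\chi_a(0)+\lambda r^2\qquad(r<r_0).$$
The UAVs serving $P$ and $A$ therefore have the same ground point. They have the same altitude, since both groups prefer the lower one. So $\psi_p(0)=\chi_a(0)$ whenever $0<|a-p|<r_0$, and this value is a constant $\pi_0$. In $(e,e)$ it is $0$, since $OPT=0$ when $p=a$.

Finally, $(e,e_2)$ arises in this way from both $(e,o)$ and $(o,e_2)$. So all pure configurations have the same $\lambda$. ∎

## Appendix B: Lemma 5 and its proof

Superscripts $0$, $1$, $2$ and $12$ refer to the configurations $(o,o)$, $(e_1,o)$, $(o,e_2)$ and $(e_1,e_2)$. Let $\theta_1=(1,0)$ and $\theta_2=(-1,0)$.

**Lemma 5.** *Suppose $0<\lambda<1$ and $i\in\{1,2\}$. There are bounded functions $T_i,S_i\ge r_0$ on the plane such that*
$$\psi^i_p(r)=(1-\lambda)\min\{r,T_i(p)\}^2,\qquad \chi^i_a(r)=\lambda\min\{r,S_i(a)\}^2 .$$
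*Moreover,*
$$\theta_i\cdot p>\theta_i\cdot a\ \text{ and }\ |a-p|<S_i(a)\quad\Longrightarrow\quad T_i(p)\ge|a-p|.\tag{9}$$

*Proof.* We omit the superscript. By (3) and (4), $\psi_p\ge r\psi_p'/2$ and $\chi_a\ge r\chi_a'/2$ almost everywhere. So $\psi_p/r^2$ and $\chi_a/r^2$ are nonincreasing. By (6),
$$\psi_p(r)\le(1-\lambda)r^2,\qquad \chi_a(r)\le\lambda r^2 .$$
Each bound is an equality on an initial interval. Call the endpoints $T_i(p)$ and $S_i(a)$; both are at least $r_0$. They are bounded uniformly in $p$ and $a$ by (1), since $OPT\le1+o(1)$. Using (3) again gives $m_P\le\lambda r\le m_A$.

Suppose $\theta_i\cdot p>\theta_i\cdot a$ and $m_P>0$. If $P$ and $A$ were served by different UAVs, both free UAVs would have positive offset, contradicting (V). So they share one UAV, whose offset is $\lambda r$. By (3), both bounds above are then equalities.

It follows that $m_P=0$ for $r>S_i(a)$, so $\chi_a$ is constant there. For $r<S_i(a)$ we have $m_P=\lambda r>0$, which gives (9). The formula for $\psi_p$ follows by exchanging $P$ and $A$. ∎

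## Appendix C: Lemma 6 and its proof

**Lemma 6.** *For every $p$ and all large $r$, we have $\psi^{12}_p(r)=\psi^1_p(r)+\psi^2_p(r)$. The same holds for $\chi_a$.*

*Proof.* By symmetry it suffices to treat $\psi_p$. Fix $p$. For $\zeta\in\{0,1,2,12\}$, let $c^\zeta(a)$ be the squared distance of $A$ at finite $N$. Put $a^*=(p_x,h)$.

For $|a-p|\le2h$ we have $OPT=O(1)$, so both heavy groups are within a constant $B$ of a UAV. Fix $r>2B$. When $|a-p|\ge r$, these two UAVs are distinct, so they are the free ones.

*Step 1: $\lim c^\zeta(a^*)=\psi^\zeta_p(r)$.* Consider the annulus $r\le|a-p|\le|a^*-p|$. By (2) and Lemma 1(b), the derivative of $c^\zeta$ is at least $-O(N^{-1/2})$ in the outward direction and in both tangential directions.

Let $V^\zeta$ be the increase of $c^\zeta$ across the annulus along a ray from $p$. Since $hN^{-1/2}\to0$, the function $c^\zeta$ varies by $o(1)$ on each circle. So $V^\zeta$ is independent of the ray up to $o(1)$, and $V^\zeta\ge-o(1)$.

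For an upper bound, use the ray toward $e_i$. When $a$ is on this ray, $Z_i$ at $e_i$ is served by $A$'s UAV, because $r>2B$. Fix the other light user at either of his two positions. Let $q$ and $\tilde q$ be $A$'s UAVs when $Z_i$ reports $e_i$ and $o$, respectively. The affine function $q-\tilde q$ is nonpositive at $e_i$ by strategyproofness, and at least $-B^2$ at $a$. Its slope along the ray is thus at most $O(1/N)$. Integrating gives
$$V^1,V^2\le V^0+o(1),\qquad V^{12}\le V^2+o(1).$$
Since $c^0=o(1)$ uniformly, all four increases are $o(1)$. This proves Step 1.

*Step 2: additivity at $a^*$.* Put $A$ at $a^*$. Let $Z_2$ and $Z_1$ be on the horizontal line through $a^*$, at signed distances $s,t\in[-2N,2N]$ from it. Again $OPT=O(1)$. By (2), both free UAVs have abscissa $p_x+O(N^{-1/2})$.

At signed distance $t$, the squared distance to $A$'s UAV is $t^2+O(\sqrt N)$. The squared distance to $P$'s UAV is at least $t^2-O(\sqrt N)+(h-O(1))^2$. Since $h^2=N^{2/3}$, $A$'s UAV serves both light users throughout this range.

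Let $F(s,t)$ be the squared distance of $A$, and let $s^*,t^*$ be the coordinates of $e_2,e_1$. Apply Lemma 2 with $s\in[s^*,0]$ and a step $1\le t'<t\le(1+\varepsilon)t'$. The increment is $F(s,t)-F(s,t')=\sigma(s)\tau(s)$. Its values at $s=s^*$ and $s=0$ agree within a factor $(1+\varepsilon)^2$. Summing from $1$ to $t^*$ and letting $\varepsilon\to0$ gives
$$F(s^*,t^*)-F(s^*,1)=F(0,t^*)-F(0,1).$$

Suppose a light user moves between two positions within $O(1)$ of $a^*$. On the line, $A$'s UAV changes by an affine function of slope $O(N^{-1/2})$. By strategyproofness this function vanishes between the two positions, so $F$ changes by $o(1)$. We may therefore replace the coordinates $0$ and $1$ by that of $o$. This gives
$$c^{12}(a^*)-c^2(a^*)=c^1(a^*)-c^0(a^*)+o(1),$$
and Step 1 completes the proof. ∎

## Appendix D: Proof of Theorem 2

Suppose $0<\lambda<1$. We show that $\lambda\ge1/2$. Exchanging $P$ and $A$ then gives $\lambda=1/2$.

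*Step 1: below the thresholds.* Let $\theta_i\cdot a>\theta_i\cdot p$ and $a_y<p_y$. Suppose configuration $i$ has a limit UAV of offset $m<r$. We claim that every limit UAV of configuration $12$ has offset at least $m$.

Otherwise one of them has ground point $v'$ with a smaller offset, and hence a larger ordinate. In configuration $i$, the user at $o$ can obtain it by misreporting. So the other free UAV of configuration $i$, say $q$ with ground point $v$, has reach at least $v'_y$ toward $o$. By (5),
$$0\le q(0)\le2h\,(v_y-v'_y+o(1)).$$
Let $D$ be the distance from $v$ to $[p,a]$. By (2),
$$D=O\big((q(0)+1)/\sqrt N\big)=O\big((D+1)h/\sqrt N\big),$$
so $D\to0$. Thus $v$ converges to a point of $[p,a]$ with ordinate at least $v'_y$, and so with offset below $m$. Both free UAVs then have reach less than $\theta_i\cdot a$ toward $e_i$. This contradicts (V) and proves the claim.

By Lemma 5, configuration $i$ has a limit UAV of offset $\lambda r$ whenever $r<T_i(p)$ or $r<S_i(a)$. The claim and (4) give, almost everywhere,
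$$(\psi^{12}_p)'(r)\le2(1-\lambda)r\quad\text{for } r<\max_iT_i(p),\tag{10}$$
$$(\chi^{12}_a)'(r)\ge2\lambda r\quad\text{for } r<\max_iS_i(a).\tag{11}$$

*Step 2: above the thresholds.* Let $a_x>p_x$ and $r>\max\{T_2(p),S_1(a)\}$. We claim that $m_A=r$ in configuration $12$.

By Lemma 5, $Z_1$ obtains a limit UAV above $a$ by reporting $o$. Likewise $Z_2$ obtains one above $p$. So some free UAV has reach at least $a_x$ toward $e_1$, and some free UAV has reach at least $-p_x$ toward $e_2$.

One UAV cannot do both. Indeed, $q(e_1)+q(e_2)=2q(o)+2N^2$, so the two quotients in (5) sum to
$$\frac{h^2-q(o)}{|e_1|}\le o(1),$$
whereas $a_x-p_x>0$. Hence each free UAV meets one of the two requirements, and $m_A\in\{0,r\}$. Since $\lambda>0$, (6) and (M) exclude $0$.

*Step 3: comparing the two groups.* Let $\pi_0$ be the constant in (6) for configuration $12$. Fix a small $\eta>0$, and choose $p$ with $T_1(p)>\sup T_1-\eta$. By (9), $S_1\le\sup T_1<T_1(p)+\eta$ everywhere. Put
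$$R=\max_iT_i(p),\qquad \mu=\min_iT_i(p)\ge r_0 .$$

By Step 2, $\psi^{12}_p$ is constant beyond $R+\eta$. By Lemmas 5 and 6, (4) and (10), for large $r$,
$$(1-\lambda)(R^2+\mu^2)=\psi^{12}_p(r)\le\pi_0+(1-\lambda)R^2+O(\eta).$$
Hence $\pi_0\ge(1-\lambda)\mu^2-O(\eta)$.

Now take $a=p+(T_2(p)+\eta,\,0)$. By (9) with $i=2$, we have $S_2(a)\le T_2(p)+\eta$. So $\min_iS_i(a)\le\mu+\eta$. The function $\chi_a^{12}$ is nondecreasing by (4). By Lemmas 5 and 6 and (11), for large $r$,
$$\lambda\big(S_1(a)^2+S_2(a)^2\big)=\chi^{12}_a(r)\ge\pi_0+\lambda\max_iS_i(a)^2 .$$
Hence $\pi_0\le\lambda(\mu+\eta)^2$.

The two bounds give $(1-2\lambda)\mu^2\le O(\eta)$, uniformly in $p$ because the $T_i$ are bounded. Since $\mu\ge r_0$, letting $\eta\to0$ yields $\lambda\ge1/2$. ∎
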